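# Exact Rates of Bayesian Kantorovich Deconvolution for Dirichlet and Pitman–Yor Mixing Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast a mixing distribution drawn from a Dirichlet or Pitman–Yor process can be recovered in the Kantorovich metric from $n$ observations of a location mixture. For every discount $\sigma\in[0,1)$ and ordinary smooth kernels of every order $\beta>1$, we find, up to logarithmic factors, both the Bayes risk and the posterior contraction rate at prior-almost every mixing distribution. The normal kernel is also treated. Under the Dirichlet process, the posterior contracts at the nearly parametric rate for every $\beta$. Its Bayes risk is always $O(n^{-1/4})$, and $1/4$ is the best exponent valid for all $\beta$. For $\sigma\ge1/6$, both rates equal $n^{-1/(2+\sigma(2\beta-1))}$. Below a critical discount, which is $1/6$ for smooth enough kernels, they separate. The exponent $1/4$ is also exact for the Bayes risk of normal mixtures with a Poisson number of components.

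**Key words:** Bayes risk, deconvolution, Dirichlet process, Kantorovich metric, mixing distribution, Pitman–Yor process, posterior distribution, rate of convergence, sieve prior

## 1 Introduction

A basic question about Bayesian mixture models is how quickly the posterior learns the mixing distribution. Let $k$ be a known probability density on $\mathbb R$. A probability measure $G$ on $[0,1]$ defines the mixed density

$$p_G(z):=\int k(z-y)\,dG(y),\qquad z\in\mathbb R. \tag{1}$$

The aim is to recover $G$, in the Kantorovich metric $W_1$, from a sample $X^{(n)}=(X_1,\dots,X_n)$ drawn from $p_G$.

For mixtures with at most $N$ components, Chen [2] put forward the rate $n^{-1/4}$, which depends neither on $N$ nor on the kernel. Ishwaran *et al.* [9] and, for general priors, Scricciolo [15] proved that the posterior attains it up to a logarithm. Heinrich and Kahn [8] showed, however, that the minimax rate is $n^{-1/(4N-2)}$ and that the best pointwise rate is $n^{-1/2}$. See Wu and Yang [17] and Ohn and Lin [12] for normal mixtures.

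With infinitely many components, the known rates are slow. The minimax rate is $n^{-1/(2\beta+1)}$ for ordinary smooth kernels of order $\beta$ (Dedecker *et al.* [4]) and $\log\log n/\log n$ for the normal kernel [17]. Posterior rates were obtained by Nguyen [11], Gao and van der Vaart [7], and Rousseau and Scricciolo [14]. Faster rates are known for a finitely supported truth (Ascolani [1]) and for local features such as isolated atoms (Nguyen *et al.* [10]).

These results do not determine the rate at the mixing distributions that a nonparametric prior $\Pi$ actually generates. Doob's theorem [5] gives consistency at $\Pi$-almost every such distribution, without a rate. We determine that rate, as well as the Bayes risk

$$R_n:=\inf_{\hat G_n}\int E_G\,W_1(\hat G_n,G)\,\Pi(dG).$$

Let $\Pi$ be a Pitman–Yor process with discount $\sigma$, the Dirichlet process being the case $\sigma=0$. Put $b:=\beta-1/2$ and

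$$a_j:=(2j-1)\wedge b,\qquad \kappa_j:=j\Big(\sigma+\frac1{a_j}\Big),\qquad \kappa:=1\wedge\min_{j\ge2}\kappa_j,\qquad 1+\gamma:=1\vee\frac{a_2-1}{1+2\sigma a_2}. \tag{2}$$

Theorem 1 states that, up to logarithmic factors,

$$\text{the Bayes risk is }n^{-\kappa/(2+2\sigma b)},\qquad\text{the almost sure contraction rate is }n^{-(1-\sigma\gamma)/(2+2\sigma b)}.$$

It also gives the corresponding rates for the normal kernel. As a consequence, the exponent studied in [2, 9, 15] turns out to be universal in an average sense. It is the worst exponent of the Bayes risk over all degrees of ill-posedness under the Dirichlet process (Corollary 1). It is also the exact exponent for normal mixtures with a Poisson number of components (Theorem 2).

The upper bounds rest on the fact that the truth and a posterior draw have the same law, so that both rarely have crowded atoms. We prove an inversion inequality that exploits both measures at once. Interpolating a step function at the atoms of two measures, and estimating moments by Hermite polynomials, are ideas taken from [17]. Clusters with matching moments appear in the lower bounds of [8, 17]. Average-case risks with a fixed number of atoms have been studied, in other settings, by Chen *et al.* [3] and Wen *et al.* [16].

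*Notation.* The following conventions are used throughout.

- The constants $c,C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the prior, the kernel and fixed auxiliary parameters.
- We write $G(x)=G((-\infty,x])$, so that $W_1(G,G')=\int_0^1|G(x)-G'(x)|\,dx$. The $l$th moment of $G$ is $m_l(G)$.
- Under $\mathbf P$, with expectation $\mathbf E$, we draw $G\sim\Pi$, then $X^{(n)}$ from $p_G$, then $G'\sim\Pi(\cdot\mid X^{(n)})$. Thus $(G,X^{(n)})$ and $(G',X^{(n)})$ have the same law. The law of $(G,G')$ is absolutely continuous with respect to $\Pi\otimes\Pi$.
- The posterior mean of $G$ is $G_n^B$. Convexity and the triangle inequality give

$$R_n\le \mathbf EW_1(G_n^B,G)\le\mathbf EW_1(G',G)\le2R_n. \tag{3}$$

## 2 Main Results

This section has three parts. The first proves a deterministic inversion inequality. The second derives the exact rates. The third completes the treatment of the normal kernel. We work under the following assumptions.

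*Assumption A.* The prior $\Pi$ is the law of $G=\sum_iw_i\delta_{y_i}$, where $w_i=V_i\prod_{l<i}(1-V_l)$ for independent $V_i\sim\mathrm{Beta}(1-\sigma,\theta+i\sigma)$, with $0\le\sigma<1$ and $\theta>-\sigma$. The atoms are i.i.d. and independent of the weights. Their density $\pi$ on $[0,1]$ is bounded, and is bounded away from zero on some closed interval $I$ of positive length.

*Assumption B.* Either $k$ is the standard normal density, in which case $b:=\infty$, or $k$ is ordinary smooth of order $\beta>1$. In the latter case, with $b:=\beta-1/2$ and $M:=\lfloor b\rfloor+1$, we require that

- i) the Fourier transform satisfies $|\hat k(\xi)|\asymp(1+|\xi|)^{-\beta}$;
- ii) $k$ is positive, is of class $C^M$ outside a compact set and, for some $z_0$,

$$\int_{|z|>z_0}\frac{\sup_{y\in[0,1]}|k^{(M)}(z-y)|^2}{\inf_{y\in[0,1]}k(z-y)}\,dz<\infty.$$

Condition i) makes $k$ bounded and continuous. Condition ii) is used only for lower bounds. Both hold for the symmetric gamma densities, $\hat k(\xi)=(1+\xi^2)^{-\beta/2}$, which include the Laplace density ($\beta=2$).

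### *An Inversion Inequality for Discrete Mixing Distributions*

In this part, $b$ is any finite positive number and $M:=\lfloor b\rfloor+1$. We fix a point $x$ and put $H:=1_{(-\infty,x]}$.

**Lemma 1.** *Let $z_1,\dots,z_m$ be distinct points at distances $0<d_1\le\dots\le d_m$ from $x$. Let $P$ be the polynomial of degree less than $m$ that interpolates $H$ at these points, with $P=0$ if $m=0$. For complex $z$ with $|z-x|\le r$,*

$$|P(z)|\le4^m\prod_{i=2}^m\big(1\vee r/d_i\big).$$

*Proof.* We show by induction that divided differences satisfy $|H[z_1,\dots,z_i]|\le2^{i-1}/(d_2\cdots d_i)$ for every set of $i$ points. This is clear for $i=1$. For $i\ge2$, the divided difference vanishes if all the points lie on one side of $x$. Otherwise, the leftmost and rightmost points are at least $d_i$ apart, and we apply the recursion for divided differences to these two. Deleting a point does not decrease the $l$th smallest distance, so each of the two terms in the numerator is at most $2^{i-2}/(d_2\cdots d_{i-1})$. The claim follows.

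The $i$th term in Newton's form of $P$ is therefore bounded by

$$2^{i-1}\prod_{l<i}\frac{r+d_l}{d_{l+1}}\le4^{i-1}\prod_{l=2}^i(1\vee r/d_l).$$

Summing over $i$ completes the proof. $\square$

The next lemma will be used to attribute a crowd of atoms from two measures to one of them. Put $s(m):=(m-1)_+\wedge b$.

**Lemma 2.** *Let $g$ be concave and nondecreasing on the positive integers, with $g(2j)\le j$ for all $j\ge1$. Colour a finite list with two colours, and let $m_1,m_2$ count the colours among its first $m$ items. There is $\alpha\in[0,1]$ such that*

$$g(m)\le\alpha m_1+(1-\alpha)m_2$$

*for all $m\ge1$ up to the length of the list. The hypotheses hold for*

$$g_1(m):=\frac{\kappa s(m)}{1+\sigma s(m)},\qquad g_2(m):=\frac{s(m)+\gamma}{(1+\gamma)(1+\sigma s(m))}.$$

*Proof.* The function $f(m):=m/2-g(m)$ is convex, and it is nonnegative at even integers. If $f\ge0$ along the whole list, take $\alpha=1/2$.

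Otherwise, $f(m^*)=-\eta<0$ at some odd $m^*$, and $\eta\le1/2$ because $g(m^*)\le g(m^*+1)$. Say that colour 1 has the majority among the first $m^*$ items. Then $m_1-m_2\ge1-|m-m^*|$ for every $m$. The neighbours of $m^*$ are even, so convexity gives

$$f(m)\ge\eta(|m-m^*|-1)\ge-\eta(m_1-m_2).$$

Hence $\alpha=1/2+\eta$ works.

Since $\gamma\le1$, both $g_1$ and $g_2$ are concave nondecreasing functions of $s$, hence of $m\ge1$. Both are at most 1 at $m=2$. For $j\ge2$ we have $g_1(2j)=j\kappa/\kappa_j\le j$, while $g_2(2j)\le j$ is equivalent to

$$\frac{a_j-1}{j-1+j\sigma a_j}\le1+\gamma. \tag{4}$$

If $b<3$, then $a_j=a_2$ and (4) follows from (2). If $b\ge3$, we use that the left side increases with $a_j\le2j-1$ and that $j(2j-1)\ge6(j-1)$. The left side is then at most $2/(1+6\sigma)\le1+\gamma$. $\square$

For $0<u\le1$, let $\mathcal F_u$ consist of the smooth functions $f$ such that $f'$ vanishes outside an interval of length $2u$ and $\|f^{(l)}\|_\infty\le u^{-l}$ for $0\le l\le M+1$. We call $G$ and $G'$ *$(\varepsilon,b)$-close* if

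$$\Big|\int f\,d(G-G')\Big|\le\varepsilon u^{-b}\qquad\text{for all }u\in(0,1],\ f\in\mathcal F_u.$$

For $\varepsilon\in(0,1)$, define a critical weight and a critical length by

$$\lambda:=\varepsilon^{1/(1+\sigma b)},\qquad h:=\lambda^\sigma,\qquad\text{so that }\ \varepsilon=\lambda h^b. \tag{5}$$

For $G=\sum w_i\delta_{y_i}$, let $J$ range over the sets of at most $M+1$ atoms with weights exceeding $\lambda$, the empty set included. Put

$$U_G:=\max_J\prod_{i\in J}\frac{w_i^\sigma}{|y_i-x|},\qquad Q_G:=1\vee\max_{J}\max_{i\in J}\ w_i^\sigma\prod_{l\in J\setminus\{i\}}\frac{2w_l^\sigma}{|y_l-y_i|},\qquad T_G:=\sum_{|y_i-x|\le h}\Big(1\wedge \frac{w_i}\lambda\Big).$$

Here $U_G$ measures crowding near $x$, while $Q_G$ measures the worst crowding anywhere and does not depend on $x$.

**Proposition 1.** *Let $G,G'$ be discrete and $(\varepsilon,b)$-close, with all their atoms at distinct positive distances from $x$. Put $U:=U_G\vee U_{G'}$ and $Q:=Q_G\vee Q_{G'}$. Then*

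$$|G(x)-G'(x)|\lesssim(1+T_G+T_{G'})\,\lambda\,\min\big\{U^{1/\kappa},\ (Q/h)^\gamma\,U\big\}.$$

*Proof.* Fix any $\delta>\lambda\min\{U^{1/\kappa},(Q/h)^\gamma U\}$. In particular, $\delta>\lambda$.

*Selection of the nodes.* Move outwards from $x$, selecting some atoms of $G$ and $G'$. Let $m(t)$ be the number selected within distance $t$, and put

$$\phi(r):=\exp\int_0^rs(m(t))\,\frac{dt}t.$$

An atom of weight $w$ at distance $d$ is selected if $w\phi(d)>\delta$ and fewer than $M+1$ atoms have been selected before it. Stop at the first radius $R$ at which $R=h$ or $\phi(R)=\delta/\lambda$. Only the finitely many atoms with $w>\lambda$ can be selected, so the procedure is well defined.

*The procedure reaches $h$.* Suppose that $\phi(R)=\delta/\lambda$. Let $d_1$ be the distance of the first selected atom, and put $d\nu:=(1+\sigma s(m(t)))\,dt/t$ on $(d_1,R)$. A selected atom has $w>\lambda\phi(R)/\phi(d)$, so

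$$\frac{w^\sigma}d\ge\frac hR\,e^{\nu((d,R))}. \tag{6}$$

Let $m_1(t),m_2(t)$ count the selected atoms of $G,G'$ within distance $t$, and put $\Lambda:=\max_{i=1,2}\int m_i\,d\nu$. Multiplying (6) over the selected atoms of the measure that attains this maximum gives

$$\prod \frac{w^\sigma}d\ge\frac hR\,e^\Lambda.$$

The left side is at most $U$. It is also at most $Q/d_1$: if $y_i$ is the nearest of these atoms to $x$, then $|y_i-x|\ge d_1$ and $|y_l-x|\ge|y_l-y_i|/2$ for the others. Hence

$$e^\Lambda\le U,\qquad e^\Lambda d_1/R\le Q/h.$$

By Lemma 2, both $\int g_1(m(t))\,d\nu$ and $\int g_2(m(t))\,d\nu$ are at most $\Lambda$. That is,

$$\kappa\log\phi(R)\le\Lambda,\qquad\log\phi(R)+\gamma\log(R/d_1)\le(1+\gamma)\Lambda.$$

Thus $\phi(R)\le\min\{U^{1/\kappa},(Q/h)^\gamma U\}$, contrary to the choice of $\delta$. So $R=h$ and $\phi(h)<\delta/\lambda$.

*The test function.* Let $u$ be the distance of the $(M+1)$th selected atom, or $u=h$ if there is none. Then $u^{-b}\phi(u)=h^{-b}\phi(h)$. Let $P$ interpolate $H$ at the selected atoms closer than $u$ to $x$. For $r\le u$, the product in Lemma 1 equals $\phi(r)$.

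Fix a smooth function $\chi$ with values in $[0,1]$, equal to 1 on $[-1/2,1/2]$ and to 0 outside $(-1,1)$. Put $\chi_u:=\chi((\cdot-x)/u)$ and

$$f:=\chi_uP+(1-\chi_u)H.$$

Lemma 1 and Cauchy's estimates on the disc of radius $2u$ about $x$ show that $f/(C\phi(u))\in\mathcal F_u$. Therefore

$$\Big|\int f\,d(G-G')\Big|\lesssim\varepsilon u^{-b}\phi(u)=\lambda\phi(h)<\delta.$$

The difference $f-H$ vanishes at the interpolation nodes and at distances $d\ge u$. Every other atom satisfies $w\phi(d)\le\delta$ and $\phi(d)\le\delta/\lambda$. At such an atom,

$$w|f-H|\lesssim w\phi(d)\le\delta\,(1\wedge w/\lambda).$$

Summing gives $|\int H\,d(G-G')|\lesssim\delta(1+T_G+T_{G'})$, as required. $\square$

### *Exact Rates in the Kantorovich Metric*

We first show that a posterior draw is close to the truth in the sense just defined.

**Lemma 3.** *Let $\Pi$ be any prior, let $n$ be large and put $K_n:=\lfloor\log n/(2\log\log n)\rfloor$.*

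- *a) For an ordinary smooth kernel, $G$ and $G'$ are $(Cn^{-1/2}\log n,\,b)$-close with probability at least $1-1/n$.*
- *b) For the normal kernel, with probability at least $1-2n^{-1/3}$,*

$$\Big|\int P\,d(G-G')\Big|\le n^{-1/13}\sup_{[0,1]}|P|\quad\text{for all polynomials of degree at most }K_n. \tag{7}$$

*For each fixed integer $b\ge1$, inequality (7) implies that $G$ and $G'$ are $(CK_n^{-b},b)$-close.*

*Proof.* a) Take an orthonormal basis of compactly supported wavelets, of class $C^{M+2}$ and with $M$ vanishing moments. Write $\psi_{li}=2^l\psi(2^l\cdot-i)$ for $l\ge0$, the scaling functions being included at level 0. Let $F(x):=G(x)-G'(x)$, which vanishes outside $[0,1]$.

For the $O(2^l)$ relevant indices $i$, we have $\langle F,\psi_{li}\rangle=-\int\Psi_{li}\,d(G-G')$. Here $\Psi_{li}$ is the compactly supported primitive of $\psi_{li}$. For the scaling functions, we cut the primitive off smoothly away from $[0,1]$.

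Define $\varphi_{li}$ by $\hat\varphi_{li}(\xi)=\hat\Psi_{li}(\xi)/\hat k(-\xi)$. Then $E_G\varphi_{li}(X_1)=\int\Psi_{li}\,dG$, and condition i) gives

$$\|\varphi_{li}\|_2\lesssim2^{lb},\qquad\|\varphi_{li}\|_\infty\lesssim2^{l(b+1/2)}.$$

Since $p_G\le\|k\|_\infty$, Bernstein's inequality and a union bound apply. With probability at least $1-1/(2n)$, all sample means with $2^l\le n$ lie within $C2^{lb}n^{-1/2}\log n$ of $\int\Psi_{li}\,dG$. The same holds for $G'$. Hence, with probability at least $1-1/n$,

$$|\langle F,\psi_{li}\rangle|\lesssim2^{lb}n^{-1/2}\log n\quad\text{for all }l,i.$$

For $2^l>n$ this bound is trivial, because $b>1/2$.

For $f\in\mathcal F_u$, the bound $\|f'\|_1\le2$ and the vanishing moments give

$$\sum_i2^{-l}|\langle f',\psi_{li}\rangle|\lesssim1\wedge(2^lu)^{-M}.$$

Apply Parseval's identity to $\int f\,d(G-G')=-\int f'F$. Since $0<b<M$, the sum over $l$ is $O(u^{-b}n^{-1/2}\log n)$.

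b) The monic Hermite polynomials satisfy $E_G\mathrm{He}_l(X_1)=m_l(G)$ and

$$E_G\mathrm{He}_l(X_1)^2\le\sum_i\binom li^2i!\le4^ll!.$$

Let $\hat m_l$ be their sample means, and put $e_G^2:=n\sum_{l\ge1}(\hat m_l-m_l(G))^2/(8^ll!)$. Then

$$\mathbf E[e_G^2\mid G]\le1,\qquad|m_l(G)-m_l(G')|\le(e_G+e_{G'})\sqrt{8^ll!/n}. \tag{8}$$

With the stated probability, $e_G\vee e_{G'}\le n^{1/6}$. Moreover, $K_n!\le n^{1/2}$, and the absolute values of the coefficients of $P$ sum to at most $C^{K_n}\sup_{[0,1]}|P|$. This proves (7).

By Jackson's theorem, the best approximation $P$ of degree $K_n$ to $f\in\mathcal F_u$ satisfies $|f-P|\lesssim(K_nu)^{-b}$ and $|P|\le2$ on $[0,1]$. The last assertion follows. $\square$

**Proposition 2.** *Under Assumption A, suppose that $G$ and $G'$ are $(\varepsilon,b)$-close with probability at least $1-\varepsilon$, for a finite $b$. Let $\lambda$ be as in (5) and put $L:=\log(1/\lambda)$. For small $\varepsilon$,*

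$$\mathbf EW_1(G,G')\le L^C\lambda^\kappa,\qquad\mathbf P\big(W_1(G,G')>L^C\lambda^{1-\sigma\gamma}\big)\le L^{-2}.$$

*Proof.* Put $q:=\sigma+1/L<1$, $p:=\lceil L\rceil$ and $A_i:=p+\theta+i\sigma$. The formula for beta moments gives $\|V_i\|_p\le p/A_i$ and $\|1-V_i\|_p\le1-(1-\sigma)/A_i=(A_{i+1}-1)/A_i$. Hence

$$\|w_i^q\|_p\le\|w_i\|_p^q\le\prod_{l=2}^i(1-1/A_l)^q\le t_i:=\prod_{l=2}^i(1-q/A_l).$$

Now $A_it_i-A_{i+1}t_{i+1}=(q-\sigma)t_i$. So $Y_G:=\sum_iw_i^q$ satisfies $\|Y_G\|_p\le\sum t_i\le A_1L$, and Markov's inequality gives

$$\mathbf P(Y_G>CL^2)\le\lambda. \tag{9}$$

Fix $x$, and condition on weights for which $Y_G\le CL^2$. Then $T_G$ is a sum of independent variables in $[0,1]$, with mean at most $2\|\pi\|_\infty h\lambda^{-q}Y_G\lesssim L^2$. By Chernoff's bound, $T_G\lesssim L^2$ except with probability $\lambda$.

Put $r:=1-1/L$. We have $w^{\sigma r}\le e^2w^q$ for $w>\lambda$, and $\int|y-z|^{-r}\pi(y)\,dy\lesssim L$ uniformly in $z$. Bounding maxima by sums, the conditional expectations of $U_G^r$ and $Q_G^r$ are at most

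$$\sum_{l=0}^{M+1}(CLY_G)^l\le L^C.$$

The same estimates hold for $G'$, whose law is also $\Pi$.

Let $\mathcal E$ be the event that $G,G'$ are close and $Y_G\vee Y_{G'}\le CL^2$. Then $\mathbf P(\mathcal E^c)\le3\lambda$. Since $1\wedge\lambda U^{1/\kappa}\le\lambda^{\kappa r}U^r\le e\lambda^\kappa U^r$, Proposition 1 yields

$$\mathbf E[\,|G(x)-G'(x)|;\mathcal E\,]\le L^C\lambda^\kappa.$$

Integrating over $x$ proves the first assertion.

For a large constant $C'$, the event $\mathcal E':=\mathcal E\cap\{Q\le L^{C'}\}$ has probability at least $1-L^{-3}$. Use the second term of the minimum in Proposition 1, together with $1\wedge\lambda^{1-\sigma\gamma}U\le e\lambda^{1-\sigma\gamma}U^r$. This gives $\mathbf E[W_1(G,G');\mathcal E']\le L^C\lambda^{1-\sigma\gamma}$, and Markov's inequality proves the second assertion. $\square$

For the lower bounds, we deform a cluster of $j$ heavy atoms while preserving its moments up to order $2j-2$. The change in further moments is absorbed by nearby light atoms.

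**Proposition 3.** *Under Assumptions A and B, let $\lambda:=(\sqrt n\log n)^{-1/(1+\sigma b)}$ for an ordinary smooth kernel. For the normal kernel, suppose that $\sigma>0$ and let $\lambda:=\lceil\log n\rceil^{-(1+\eta)/\sigma}$, with $0<\eta<1$. Then $R_n\gtrsim\lambda^\kappa$. If $\sigma>0$, every sequence of possibly randomized estimators satisfies*

$$\mathbf P\big(W_1(\hat G_n,G)\le\lambda^{1-\sigma\gamma}/\log^2(1/\lambda)\big)\to0.$$

*Proof. Step 1: Poisson representation.* Let $\Gamma=\sum w\,\delta_y$, where $(w,y)$ runs over a Poisson process on $(0,\infty)\times[0,1]$. Its intensity is $w^{-1-\sigma}\pi(y)$ if $\sigma>0$, and $\theta w^{-1}e^{-w}\pi(y)$ if $\sigma=0$. Let $S$ be the total mass of $\Gamma$.

If $\sigma=0$, then $\Gamma/S\sim\Pi$ (Ferguson [6]). If $\sigma>0$, the same holds after the law of $\Gamma$ is tilted by a density proportional to $S^{-\theta}$ (Pitman and Yor [13], Proposition 14). We may therefore work under the Poisson law, on the event $\mathcal S:=\{1/s_0\le S\le s_0\}$, where $s_0$ is an arbitrarily large constant.

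*Step 2: two configurations in a cell.* Put $h:=\lambda^\sigma$. Fix $j\ge2$, let $1\le A\le1/\lambda$, and put $a:=a_j$ and $\tau:=A^{-1/a}$. For the normal kernel, $M\ge2j-1$ is an integer to be chosen later. For both types of kernel, $M\ge a$.

The middle third $I'$ of $I$ contains $\lfloor1/h\rfloor$ disjoint cells of length $h|I'|$. We describe positions in a cell by an affine coordinate in $[0,1)$.

The moment map $\mathcal M(v,z):=(\sum_{l=1}^jv_lz_l^i)_{i=0}^{2j-1}$ has a nonzero confluent Vandermonde Jacobian when the $v_l$ are positive and the $z_l$ are distinct. Take a small ball $O$ centred at a point with $v_l=1/j$ and $0<z_1<\dots<z_j<1/4$. For a small constant $c_0>0$, the map

$$\mathcal T:=\mathcal M^{-1}\big(\mathcal M+(0,\dots,0,c_0)\big)$$

is a diffeomorphism of $O$ onto a nearby set, with Jacobian bounded above and below.

Draw the following variables independently and uniformly:

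- $(v,z)$ from $O$, and $\zeta_0$ from $\{i\tau/4: i\in\mathbb Z,\ 0\le i\le1/\tau\}$;
- $\zeta_1,\dots,\zeta_M$ from fixed disjoint closed subintervals of $(1/2,1)$;
- $u_1,\dots,u_M$ from $(B+1,B+2)$, where $B$ is a constant chosen below.

The configuration $\mathcal C_0$ has heavy atoms of weights $A\lambda v_l$ at $\zeta_0+\tau z_l$, and light atoms of weights $\lambda u_l$ at $\zeta_l$. To obtain $\mathcal C_1$, replace $(v,z)$ by $\mathcal T(v,z)$ and $u_l$ by $u_l+\Delta_l$. Choose the $\Delta_l$ so that $\mu:=\mathcal C_1-\mathcal C_0$ annihilates the polynomials of degree less than $M$.

In the cell coordinate, the heavy part of $\mu$ has zero moments about $\zeta_0$ up to order $2j-2$, and its higher moments are $O(A\lambda\tau^{2j-1})=O(\lambda)$. So the $\Delta_l$ solve a Vandermonde system with separated nodes and a bounded right side. They do not depend on the $u_l$, and we choose $B$ so that $|\Delta_l|\le B$.

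Let $y^*$ be the point with coordinate $\zeta_0$. Then

$$\int|y-y^*|^Md|\mu|(y)\lesssim\lambda h^M,\qquad\int|\mu((-\infty,x])|\,dx\gtrsim A\lambda\tau h. \tag{10}$$

The first bound uses $A\tau^M\le1$. The second comes from the left half of the cell. Indeed, before rescaling, the two heavy parts have equal mass, and their moments of order $2j-1$ differ by $c_0$.

*Step 3: a hypercube inside the prior.* Both configurations lie in the region

$$\big([cA\lambda,A\lambda]\times\text{left half of the cell}\big)\ \cup\ \big([\lambda,(2B+2)\lambda]\times\text{right half of the cell}\big),$$

whose total intensity is $O(h\lambda^{-\sigma})=O(1)$. Consider configurations with $j$ points in the first part and $M$ in the second. On these, the Poisson process restricted to the region has density at least

$$c\,(A\lambda)^{-j(1+\sigma)}\lambda^{-M(1+\sigma)}.$$

Distinct values of $\zeta_0$ give disjoint supports, so the densities of $\mathcal C_0$ and $\mathcal C_1$ are at most $C\tau(A\lambda\tau h)^{-j}(\lambda h)^{-M}$. The law of the restricted process therefore dominates $p$ times the law of either configuration, where

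$$p:=c\,\tau^{j-1}A^{-j\sigma}=c\,A^{1/a-\kappa_j}.$$

We can thus generate $\Gamma$ as follows. Each cell is independently *active* with probability $p$. In an active cell, we draw $(\mathcal C_0,\mathcal C_1)$ and let a fair coin choose between them. In an inactive cell, we use the residual law. Outside the regions, we use an independent Poisson process.

Let $D$ be the number of active cells, $\omega\in\{0,1\}^D$ the coins, and $Z$ all the other randomness. Write $\Gamma=\Gamma_\omega$. The mass $S$ does not depend on $\omega$. On a given cell, the distribution function of $\Gamma_\omega$ depends on $\omega$ only through the coin of that cell. Estimate each coin by the alternative nearer to $\hat G_n$ in $L^1$ of its cell. With $d_H$ the Hamming distance, (10) gives

$$W_1(\hat G_n,\Gamma_\omega/S)\gtrsim A\lambda\tau h\,d_H(\hat\omega,\omega)\quad\text{on }\mathcal S. \tag{11}$$

*Step 4: the two bounds.* Suppose, for now, that the following holds.

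(∗) Given $Z$, on $\mathcal S$, flipping one coin changes the law of the sample by at most $\eta_n\to0$ in Kullback–Leibler divergence.

By Pinsker's inequality, each coin is then misjudged with probability at least $1/4$. Given that a cell is active, its region has bounded mass. The remaining mass keeps its unconditional law, which lies stochastically between the laws of $\Gamma(I\setminus I')>0$ and $S$. So $\mathbf E[D;\mathcal S]\gtrsim p/h$ for large $s_0$, and (11) yields

$$R_n\gtrsim A\lambda\tau p\asymp\lambda A^{1-\kappa_j}.$$

The choices $A=1$ and $A=1/\lambda$, with the best $j$, give $R_n\gtrsim\lambda^\kappa$.

Since the coins are independent, the mutual information between $\omega$ and the sample, given $Z$, is at most the sum of the informations of each coin given the others. This sum is at most $D\eta_n$. A Hamming ball of radius $D/4$ has uniform measure at most $e^{-D/8}$. Fano's inequality therefore gives, on $\mathcal S$,

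$$\mathbf P\big(d_H(\hat\omega,\omega)\le D/4\mid Z\big)\le8\eta_n+8\log2/D.$$

If $p/h\to\infty$, it follows that the loss is at least $c\lambda A^{1-\kappa_j}$ on $\mathcal S$, except with probability $o(1)$.

Let $\sigma>0$, so that $h\to0$, and take $j=2$. If $\gamma=0$, take $A=1$. If $\gamma>0$, then $\gamma=(1-\kappa_2)/(\kappa_2-1/a)$, and we choose $A$ by

$$A^{\kappa_2-1/a}=\frac1{h\log(1/h)}.$$

Then $1\le A\le1/\lambda$ and $p/h\to\infty$. In both cases, $\lambda A^{1-\kappa_2}\gtrsim\lambda^{1-\sigma\gamma}/\log(1/\lambda)$. This proves the second assertion, subject to (∗).

*Step 5: ordinary smooth kernels.* Put $\varepsilon:=\lambda h^b=1/(\sqrt n\log n)$. If $h|\xi|\le1$, Taylor's formula and (10) give $|\hat\mu(\xi)|\lesssim\lambda(h|\xi|)^M$. If $h|\xi|>1$, treating the light and heavy parts separately gives

$$|\hat\mu(\xi)|\lesssim\lambda+A\lambda\big(1\wedge(\tau h|\xi|)^{2j-1}\big)\lesssim\lambda(h|\xi|)^a.$$

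As $a\le b<M$, we obtain $|\hat\mu(\xi)|\lesssim1\wedge\varepsilon|\xi|^b$ for all $\xi$. By condition i), $\|k*\mu\|_2^2\lesssim\varepsilon^2\log(1/\varepsilon)$.

For large $|z|$, (10) also gives $|k*\mu(z)|\lesssim\varepsilon\sup_y|k^{(M)}(z-y)|$. Mixed densities are uniformly bounded below on compact sets. By condition ii), the $\chi^2$-divergence caused by one flip is therefore $O(\varepsilon^2\log(1/\varepsilon))=o(1/n)$ on $\mathcal S$. This proves (∗).

*Step 6: the normal kernel.* We reduce to an experiment in which (∗) is trivial. Put $K:=\lceil\log n\rceil$ and $\delta:=K^{-4/\sigma}$, so that $h=K^{-1-\eta}$. Call *reserve atoms* the Poisson points in $[\delta,2\delta]\times I$. They lie outside the regions of Step 3.

Except with probability $K^3e^{-cK}$, each of $K^3$ equal subintervals of $I$ contains a reserve atom. Let $y_i$ be the reserve locations. For polynomials $P$ of degree at most $K$, the Markov and Bernstein inequalities for derivatives then give

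$$\sup_I|P|\le2\max_i|P(y_i)|,\qquad\sup_{I'}|P^{(M)}|\lesssim K^M\sup_I|P|.$$

Let $\Gamma_{\mathbf 0}$ be the measure obtained when all coins are zero. By (10) and $D\lambda\le1$,

$$\Big|\int P\,d(\Gamma_\omega-\Gamma_{\mathbf 0})\Big|\lesssim K^{-\eta M}\max_i|P(y_i)|.$$

By duality, there are numbers $v_i$ with $\sum|v_i|\lesssim K^{-\eta M}$ such that $\Gamma^*:=\Gamma_\omega+\sum v_i\delta_{y_i}$ has the same moments of orders $0,\dots,K$ as $\Gamma_{\mathbf 0}$. They can be chosen measurably and without reference to the reserve weights. For $M$ large, $\Gamma^*$ is a positive measure.

Given everything else, the reserve weights are i.i.d., with a density whose total variation is $O(1/\delta)$. So the laws of $\Gamma^*$ and $\Gamma$ differ by $O(K^{-\eta M}/\delta)$ in total variation.

If two probability measures $G_1,G_2$ on $[0,1]$ share their first $K$ moments, the Hermite expansion gives

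$$\|p_{G_1}-p_{G_2}\|_1^2\le\int\frac{(p_{G_1}-p_{G_2})^2}k=\sum_{l>K}\frac{(m_l(G_1)-m_l(G_2))^2}{l!}\le\frac1{K!}. \tag{12}$$

Now make three replacements. First, replace $\Gamma$ by $\Gamma^*$. Second, draw the sample from the mixture with mixing distribution $\Gamma_{\mathbf 0}/S$, at a cost of $n/\sqrt{K!}$ in total variation. Third, replace the target $\Gamma^*/S$ by $\Gamma_\omega/S$, which changes the loss by $O(K^{-\eta M})$ on $\mathcal S$.

For $M$ large, all these errors are $o(\lambda^2)$. In the resulting experiment, the sample is independent of $\omega$ given $Z$. Step 4 applies with $\eta_n=0$. $\square$

We can now state the main result.

**Theorem 1.** *Let Assumptions A and B hold, and let $\kappa,\gamma$ be as in (2). For an ordinary smooth kernel, put*

$$\lambda_n:=n^{-1/(2+2\sigma b)},\qquad\ell_n:=(\log n)^C,$$

*with $C$ large enough. For the normal kernel, suppose that $\sigma>0$ and put $\lambda_n:=(\log n)^{-1/\sigma}$ and $\ell_n:=(\log n)^\eta$, with $\eta>0$ arbitrary. Then:*

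- *a) for all large $n$,*

$$\ell_n^{-1}\lambda_n^{\kappa}\le R_n\le\ell_n\lambda_n^{\kappa};$$

- *b) for $\Pi$-almost every $G_0$, almost surely under sampling from $p_{G_0}$,*

$$\Pi\big(W_1(G,G_0)>\ell_n\lambda_n^{1-\sigma\gamma}\mid X^{(n)}\big)\to0;$$

- *c) if $\sigma>0$, every sequence of possibly randomized estimators, posterior draws included, satisfies*

$$\mathbf P\big(W_1(\hat G_n,G)\le\ell_n^{-1}\lambda_n^{1-\sigma\gamma}\big)\to0.$$

*Proof.* The lower bounds are Proposition 3. The upper bound in a) follows from (3), Lemma 3 and Proposition 2. For the normal kernel, apply these with a large finite integer $b\ge3$. This leaves $\gamma$ unchanged and does not decrease $\kappa$, while $b/(1+\sigma b)\to1/\sigma$ as $b\to\infty$.

For b), let $r_n$ be the radius $L^C\lambda^{1-\sigma\gamma}$ given by Proposition 2 at sample size $n$. Put $n_l:=2^l$ for an ordinary smooth kernel and $n_l:=2^{2^l}$ for the normal kernel. Let $G'_l$ be a posterior draw at size $n_l$. The events $E_l:=\{W_1(G,G_l')>r_{n_l}\}$ have probability $O(l^{-2})$.

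Let $\mathcal A_n$ be generated by $X^{(n)}$ and the independent auxiliary randomness used for the draws. By Doob's maximal inequality, $\mathbf P(\sup_n\mathbf P(E_l\mid\mathcal A_n)>t)\le\mathbf P(E_l)/t$. By the Borel–Cantelli lemma, almost surely only finitely many $E_l$ occur and $\sup_n\mathbf P(E_l\mid\mathcal A_n)\to0$.

For $n_l\le n<n_{l+1}$, this conditional probability is the posterior mass outside the ball of radius $r_{n_l}$ about $G_l'$. So the posterior mass outside the ball of radius $2r_{n_l}\lesssim r_n$ about the truth tends to zero. Fubini's theorem gives b). $\square$

We comment on the content and scope of Theorem 1.

- *The phase transition.* By (2) and (4), the conditions $\kappa<1$ and $\gamma>0$ are both equivalent to $\sigma<\sigma_c:=1/2-1/(b\wedge3)$. For $\beta\ge7/2$ and for the normal kernel, $\sigma_c=1/6$ and $\gamma=(1-6\sigma)_+/(1+6\sigma)$.
- *Above the transition,* both rates are $n^{-1/(2+\sigma(2\beta-1))}$, or $(\log n)^{-1/\sigma}$ for the normal kernel. The minimax exponents are approached only as $\sigma\to1$.
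- *Below the transition,* the two rates differ. The contraction rate is set by close pairs of fairly heavy atoms. The Bayes risk is larger, and is set by rare clusters of $j$ atoms with weights of order one, where $j$ minimizes $\kappa_j$.
- *The Dirichlet process.* The rate in b) is the parametric one, up to logarithms, for every $\beta$. For comparison, the Dirichlet–Laplace rate in [7], which holds at every $G_0$, is $n^{-1/8}$ up to a logarithm.
- *Limits.* We do not identify the logarithmic factors, and b) says nothing about a prescribed $G_0$ in the exceptional null set. The upper bounds use the law of the weights only through (9).

**Corollary 1.** *The Bayes' estimator $G_n^B$ attains the rate in Theorem 1 a). Under the Dirichlet process, for every ordinary smooth kernel,*

$$\mathbf EW_1(G_n^B,G)=o(n^{-1/4}).$$

*No estimator attains a larger exponent for all $\beta$.*

*Proof.* Use (3). For $\sigma=0$ and finite $b$ we have $\kappa>1/2$, and $\kappa\to1/2$ as $b\to\infty$. $\square$

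### *Normal Mixtures under Sieve and Dirichlet Process Priors*

Consider a sieve prior that chooses $N$ components with probability $\rho_N$. Given $N$, the weights have a positive continuous density on the open simplex. The atoms are as in Assumption A.

**Theorem 2.** *Let $k$ be the standard normal density.*

- *a) For a sieve prior with $\rho_N>0$ infinitely often and $\rho_N\le C^N/\sqrt{N!}$, such as a shifted Poisson law, $R_n=n^{-1/4+o(1)}$.*
- *b) For the Dirichlet process of Assumption A, $\log(1/R_n)\asymp\log n/\log\log n$.*

*Proof.* a) Fix $x\in[0,1]$, and interpolate $H$ at all $m=N+N'$ atoms of $G$ and $G'$. By Lemma 1 and Cauchy's estimates on the unit circle, the coefficients of the interpolant are at most $8^m\prod_id_i^{-1}$ in absolute value. By (8) and $m!\le2^mN!\,N'!$,

$$|G(x)-G'(x)|\le n^{-1/2}B_GB_{G'},\qquad B_G:=(1+e_G)\,C^N\sqrt{N!}\prod_{i=1}^N|y_i-x|^{-1}.$$

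The left side is at most 1. For $0<r<1$, raising to the power $r/2$ and applying the Cauchy–Schwarz inequality gives

$$\mathbf E|G(x)-G'(x)|\le n^{-r/4}\,\mathbf EB_G^r\le2n^{-r/4}\sum_N\rho_NC_r^N(N!)^{r/2}.$$

The series converges, so $R_n\le n^{-1/4+o(1)}$.

Conversely, fix $j\ge2$ with $\rho_j>0$. Use the heavy atoms of Step 2 in the proof of Proposition 3, without light atoms. Take $h=1$, $\tau=n^{-1/(4j-2)}$ and weights $v$, with $(v,z)$ uniform on $O\cap\{\sum v_l=1\}$. The map $\mathcal T$ preserves this constraint on the weights.

The prior dominates $c\tau^{j-1}$ times the law of either configuration. The two configurations are at distance at least $c\tau$. By Taylor's formula, their mixed densities have $\chi^2$-divergence $O(\tau^{4j-2})=O(1/n)$. Le Cam's two-point bound, averaged over the pair, gives

$$R_n\gtrsim\tau^j=n^{-j/(4j-2)}.$$

Since $j$ can be arbitrarily large, a) follows.

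b) *Upper bound.* Fix $x$ and small constants $u,\eta>0$, and put $J:=\lfloor\eta K_n\rfloor$. Let $P$ interpolate $H$ at those of the first $J$ stick-breaking atoms of $G$ and of $G'$ that lie within $u$ of $x$. Put $B:=\prod(4u/d_i)$, the product being over these nodes. By Lemma 1, $|P|\le B$ within $u$ of $x$, and $|P|\le u^{-2J}B$ on $[0,1]$.

Let $\chi$ and $\tilde H$ be the Bernstein polynomials, of degree $\lfloor K_n/2\rfloor$, of $1\{|\cdot-x|\le2u/3\}$ and of $H$. Both take values in $[0,1]$. By Hoeffding's inequality, the quantity $2e^{-cu^2K_n}$ bounds $|(1-\chi)(\tilde H-H)|$ on $[0,1]$, and it bounds $\chi$ at distances at least $u$ from $x$. Given $u$, choose $\eta\le1/4$ so that this quantity is at most $u^{2J}e^{-J}$.

The polynomial $\chi P+(1-\chi)\tilde H$ has degree at most $K_n$. It differs from $H$ by at most $3B$ on $[0,1]$, and by at most $3Be^{-J}$ at the first $J$ atoms of both measures. On the event (7), therefore,

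$$|G(x)-G'(x)|\lesssim B\Big(n^{-1/13}+e^{-J}+\sum_{i>J}(w_i+w_i')\Big).$$

The bracket has mean $O(e^{-c_1J})$, where $c_1>0$ depends only on $\theta$. The Cauchy–Schwarz inequality and the independence of the atoms of each measure give $\mathbf EB^{1/4}\le(1+8\|\pi\|_\infty u)^J$. Raising the last display to the power $1/8$, we obtain

$$\mathbf E|G(x)-G'(x)|\lesssim n^{-1/3}+\exp\big(4\|\pi\|_\infty uJ-c_1J/8\big).$$

For $u$ small, this is at most $e^{-cK_n}$.

*Lower bound.* Put $K:=\lceil3\log n/\log\log n\rceil$ and $\delta:=e^{-CK}$, with $C$ large. With probability tending to one, the gamma process $\Gamma$ has $S\le K$, and it has $K+2$ atoms with weights in $[\delta,1]$ at mutual distances at least $K^{-3}$.

On these atoms choose a signed measure $v$ of total variation $\delta^2$ that annihilates the polynomials of degree at most $K$. The choice need only depend on the locations. As in Step 6, the laws of $\Gamma$ and $\Gamma+v$ differ by $o(1)$ in total variation. By (12), so do the laws of the two samples. The two normalized measures are at distance at least $c\delta^2K^{-5}$. The two-point bound gives $R_n\gtrsim\delta^2K^{-5}$, which completes the proof. $\square$
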